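# Determining the state space and a non-analytic running cost of a quadratic mean field game from one boundary patch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a second order mean field game with quadratic Hamiltonian on a compact Riemannian manifold of dimension $n\ge2$. The boundary is reflecting outside an arbitrarily small open patch, near which the geometry is known. We prove that the Cauchy data of all equilibria on this patch, over any time interval, determine the manifold up to isometry and the running cost at every positive density. The cost is smooth, bounded at small densities, and either bounded or uniformly coercive at large ones. It need not be analytic or monotone. For a monotone cost in a Euclidean domain with unknown reflecting obstacles, it suffices to use equilibria that start and end at a uniform rest state. Then any horizon determines the obstacles and the cost near the rest density, and long horizons determine the cost on any compact range of densities. The main tool is a sharp unique continuation theorem for the coupled forward–backward operator, whose associated wave equation is not hyperbolic.

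## 1. Introduction

### 1.1. Background and problem setup

Mean field games (MFGs) [LL, HMC] describe the equilibria of a large population in which each agent responds to the density of the others. Their inverse theory asks what the behaviour of the population reveals about its costs and its environment; see [LMZ, LLZ2].

Ding, Liu and Zheng [DLZ1] posed the problem of finding both a hidden boundary and the running cost $K(x,\rho)$ from measurements on part of the outer boundary. They vary the initial density throughout the domain and take $K$ holomorphic in $\rho$. They linearize at the vacuum, or at a constant density where $\partial_\rho K$ vanishes. In both cases the linearized equations can be solved one after the other, and the obstacle is found from a scalar heat equation. For a crowd that reacts to congestion at first order, the forward and backward equations stay coupled. We treat this case, without analyticity and with the state space unknown.

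Let $(M,g)$ be a compact connected smooth Riemannian manifold with boundary, of dimension $n\ge2$, with outer normal $\nu$. Let $\Gamma\subset\partial M$ be nonempty, open and connected. We study

$$
\begin{cases}
-\partial_tv-\Delta v+\frac12|\nabla v|^2=K(x,\rho)&\text{in }M\times[0,T],\\
\partial_t\rho-\Delta\rho-\operatorname{div}(\rho\nabla v)=0&\text{in }M\times[0,T],\\
\partial_\nu v=\partial_\nu\rho=0&\text{on }(\partial M\setminus\Gamma)\times[0,T].
\end{cases}\tag{1.1}
$$

Here $v$ is the value function and $\rho$ is the density. Solutions are smooth, with $\rho>0$. Walls and obstacles are reflecting, and $\Gamma$ is a door where agents can be let in or out and charged a toll. The Cauchy data set is

$$
\mathcal C_T(M,g,K)=\big\{(v,\rho,\partial_\nu v,\partial_\nu\rho)|_{\Gamma\times[0,T]}:\ (v,\rho)\text{ solves (1.1)}\big\}.
$$

The initial density and the terminal cost are arbitrary and are not recorded. Given a constant $\rho_*>0$, we also use the subset $\mathcal C_T^0$ coming from solutions with

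$$
\rho(\cdot,0)=\rho_*,\qquad v(\cdot,T)=0.\tag{1.2}
$$

For these solutions the door is the only means of acting on the game.

Two games $(M_j,g_j,K_j)$ *share the door* $\Gamma$ if a connected open set $\mathcal O\subset M_1$ with $\mathcal O\cap\partial M_1=\Gamma$ is identified isometrically with an open subset of $M_2$. The costs are not assumed to agree on $\mathcal O$. They belong to the class $\mathcal A$ of smooth functions that are bounded for $\rho\le1$ and are either bounded or tend to $+\infty$ uniformly as $\rho\to\infty$. Our results are as follows.

*(i) Recovery from Cauchy data (Theorem 6.1).*

- If two games with costs in $\mathcal A$ share a door and have the same $\mathcal C_T$ for one $T>0$, then their state spaces are isometric and their costs agree at all points and all positive densities.

*(ii) Recovery with prescribed initial and terminal data (Theorem 6.4).* Let $M=\overline\Omega\setminus D\subset\mathbb R^n$, and let $K\in\mathcal A$ satisfy $\partial_\rho K\ge0$ and $K(\cdot,\rho_*)=0$.

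- For every $T>0$, the set $\mathcal C^0_T$ determines $D$, and $K$ at densities near $\rho_*$.
- For any compact range of positive densities, $\mathcal C_T^0$ determines $K$ on that range once $T$ is large.

We observe both $v$ and $\rho$ on $\Gamma$ and our obstacles are reflecting, so these theorems do not formally contain those of [DLZ1].

### 1.2. Technical developments and discussion

Coupled linearizations were treated by Liu and Zhang [LZ] and by Liu, Lo and Zhang [LLZ1]. Their uniqueness theorems use a known domain, data on a whole boundary, and analytic costs. Partial data for a stationary system appear in [DLZ2], and polyhedral anomalies in [LiLo]. Ren's survey [Re] singles out large data and multiple solutions as difficulties for inverse problems in nonlinear equations. Both are present in (i). To our knowledge, (i) is new even for a known Euclidean domain.

The elliptic Calderón problem with data on one patch has recently been solved for $n\ge3$ [OA]; see also [C1, C2]. These results may offer another route to our linear step in those dimensions, but we do not use them. Time-independent solutions of (1.1) do not determine the game in any dimension (Remark 6.3).

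As in Isakov's work on semilinear equations [Is], we linearize at a family of nontrivial solutions. Johansson, Nurminen and Salo [JNS] linearized set-valued data under an a priori bound on solutions. Here the bound is proved, by using time-periodic equilibria. The linearized system is $\partial_tu=\mathcal Lu$, where

$$
\mathcal L=J(-\Delta+Q),\qquad J=\operatorname{diag}(1,-1),
$$

and $Q(x)$ is a symmetric matrix. Theorem 5.1 shows that, for bounded Hermitian $Q$, the resolvent of $\mathcal L$ restricted to any open set determines the manifold and $Q$.

For $J=I$ this is Gel'fand's problem. It is solved by the boundary control method [BK, KKL, KOP], which rests on finite speed of propagation and Tataru's theorem [Ta]. For indefinite $J$, the equation $\partial_t^2u+\mathcal Lu=0$ couples a hyperbolic equation to an elliptic one, and neither tool applies. A sign-indefinite problem in one dimension is treated in [PS].

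Our substitute is Theorem 4.1. It says that the decay rate of $(\mathcal L-i\omega)^{-1}f$ near a point gives the exact distance to $\operatorname{supp}f$, within the range of normal coordinates. The new step is to apply Hörmander's commutator argument jointly to the equation and to the Cauchy–Riemann equation in the spectral parameter. Together with scaling, this shows that a decay rate which exceeds the natural one must have infinite slope at the support. A non-sharp argument of the kind introduced by Robbiano [Ro] then suffices.

Section 2 treats the forward problem and Section 3 the linearization. Sections 4 and 5 contain the linear theory. Section 6 proves the results for (1.1).

## 2. Analysis of the forward MFG system

**Definition 2.1 (Admissible class).** We write $K\in\mathcal A$ if $K\in C^\infty(M\times(0,\infty);\mathbb R)$ is bounded on $M\times(0,1]$, and either $K$ is bounded or $\min_xK(x,\rho)\to+\infty$ as $\rho\to\infty$. In the second case we call $K$ *coercive*.

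Every $K\in\mathcal A$ is bounded below. Examples are $V(x)+c(x)\rho^\gamma$ with $c,\gamma>0$, polynomials in $\rho$ with positive leading coefficient, and $-\arctan\rho$.

Put $q=K/2$. The Hopf–Cole substitution $U=(\varphi,\psi)=(e^{-v/2},\rho e^{v/2})$, see [Gu], turns (1.1) into

$$
-J\partial_tU-\Delta U+q(x,\varphi\psi)U=0.\tag{2.1}
$$

The Cauchy data of $(v,\rho)$ and of $U$ determine each other. Equation (2.1) is invariant under time translations and under $U\mapsto e^{sJ}U$, which adds a constant to $v$. For $\mu\in\mathbb R$, writing $U=e^{\mu tJ}u$ with $u=(a,b)$ gives $\rho=ab$ and

$$
-J\partial_tu-\Delta u+\big(q(x,ab)-\mu\big)u=0.\tag{2.2}
$$

Solutions of (2.1) and (2.2) are understood to be smooth, with positive components and zero normal derivative outside $\Gamma$.

A *stationary state* is a pair $(\mu,\Phi)$ with $\Phi>0$ and

$$
-\Delta\Phi+q(x,\Phi^2)\Phi=\mu\Phi\ \text{ in }M,\qquad\partial_\nu\Phi=0\ \text{ on }\partial M.
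$$

It gives the solution $u=(\Phi,\Phi)$ of (2.2).

**Lemma 2.2.** *Let $K\in\mathcal A$ and $x_0\in M$.*

1. *For every $m>0$ there is a stationary state with $\Phi(x_0)^2=m$.*
2. *If $\partial_\rho K\ge0$, this state $(\mu_m,\Phi_m)$ is unique and continuous in $m$ with values in $\mathbb R\times C(M)$. For each $x$, the map $m\mapsto\Phi_m(x)$ is an increasing bijection of $(0,\infty)$.*

*Proof.* (1) For $\theta\in[0,1]$ and $y\in C(M)$, let $\mathcal S_\theta y=\log\Psi$, where $\Psi$ is the positive first Neumann eigenfunction of $-\Delta+\theta q(x,e^{2y})$ with $\Psi(x_0)^2=m$. By Harnack's inequality and $W^{2,p}$ estimates, this is a continuous compact homotopy. The map $\mathcal S_0$ is constant.

Let $\log\Phi$ be a fixed point with $\theta>0$ and eigenvalue $\mu$. Let $x_+$ and $x_-$ be a maximum and a minimum point of $\Phi$. The Neumann condition gives $\pm\Delta\Phi(x_\pm)\le0$ even at boundary points. Hence

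$$
q(x_+,\max\Phi^2)\le\mu/\theta\le q(x_-,\min\Phi^2)\le\sup_{M\times(0,m]}q.
$$

If $K$ is coercive, this bounds $\max\Phi$. In either case $q(x,\Phi^2)$ and $\mu$ are bounded, and Harnack's inequality bounds $\log\Phi$. The bounds are locally uniform in $m$. The Leray–Schauder theorem gives a fixed point of $\mathcal S_1$.

(2) Let $(\mu,\Phi)$ and $(\mu',\Phi')$ be states that agree at $x_0$, with $\mu\ge\mu'$. The quotient $y=\Phi'/\Phi$ satisfies $\partial_\nu y=0$ and

$$
\operatorname{div}(\Phi^2\nabla y)=\Phi^2y\,\big(q(x,\Phi'^2)-q(x,\Phi^2)+\mu-\mu'\big).
$$

Testing with $(y-1)_+$ shows that $(y-1)_+$ is constant, so $y\le1$. The right side is then at least $-C(1-y)$. The strong maximum principle and Hopf's lemma give $y\equiv1$.

Continuity follows from uniqueness and the bounds above. Existence and uniqueness hold with any $x$ in place of $x_0$. So distinct states are strictly ordered, and they take every positive value at $x$. ∎

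Fix $\alpha\in(0,1)$. The next estimate does not use monotonicity.

**Lemma 2.3.** *Let $K\in\mathcal A$, $\mu\in\mathbb R$ and $P>0$. Consider a family of $P$-periodic solutions $u=(a,b)$ of (2.2). Suppose that $\log a$ and $\log b$ are uniformly bounded on $\Gamma\times\mathbb R$, and that $\partial_\nu u$ is bounded in $C^{1+\alpha,(1+\alpha)/2}(\partial M\times\mathbb R)$. Then $\log a$ and $\log b$ are bounded in $C^{2+\alpha,1+\alpha/2}(M\times\mathbb R)$.*

*Proof.* Double integrals are over $M\times(0,P)$. We first show that $q(x,\rho)$ is bounded, for which we may assume that $K$ is coercive. With $\eta=\log a$,

$$
\partial_t\eta=-\Delta\eta-|\nabla\eta|^2+q-\mu,\qquad\partial_t\rho=\operatorname{div}(\nabla\rho-2\rho\nabla\eta).
$$

Integrate $\frac d{dt}\int_M\eta(\rho-1)$ over a period. The boundary terms vanish outside $\Gamma$ and are bounded on $\Gamma$, so

$$
\iint(\rho+1)|\nabla\eta|^2+(\rho-1)(q-\mu)\le C.
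$$

Coercivity gives $(\rho-1)(q-\mu)\ge\rho-C$. By Poincaré's inequality and the bound on $\Gamma$, we obtain $\iint(\rho+\eta^2)\le C$.

We have $\partial_tb-\Delta b\le Cb$ and $|\partial_\nu b|\le Cb$. Compare $b$ with a Robin heat semigroup over times between $P$ and $2P$. By periodicity,

$$
\sup b\le C\int_Mb(\cdot,s)\quad\text{for every }s.\tag{2.3}
$$

Thus $b\ge c\sup b$ on a subset of $M\times(0,P)$ of measure at least $c$. By Chebyshev's inequality for $\eta$, we have $a\ge c'$ on at least half of this set. Hence $\sup b\le C\iint\rho\le C$. The symmetry $(a,b,t)\mapsto(b,a,-t)$ bounds $a$. So $q(x,\rho)$ is bounded.

In both cases (2.3) holds, and we now also have $\partial_tb-\Delta b\ge-Cb$. Strict positivity of the Robin heat kernel gives $\inf b\ge c\int_Mb(\cdot,s)\ge c'\sup b$. The values on $\Gamma$ then bound $\log b$, and likewise $\log a$. Parabolic $L^p$ and Schauder estimates finish the proof. ∎

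## 3. Linearization around stationary states

### 3.1. An auxiliary three-cylinder inequality

We need a version of a classical estimate that allows both time directions. Norms indexed by a set are $L^2$ norms, and $B_r\subset\mathbb R^n$ is the ball of radius $r$ about $0$.

**Lemma 3.1.** *There are $\varepsilon_0,C_0>0$, depending only on $n$, with the following property. Let $g$ be $\varepsilon_0$-close to the Euclidean metric in $C^4(B_4)$, and let $0<h\le1$. Let $u\in H^{2,1}(B_4\times(-h,h);\mathbb C^2)$ satisfy $|J\partial_tu+\Delta u|\le h^{-1}|u|$. Then for $\tau\ge C_0/h$,*

$$
\|u\|_{B_2\times(-h/2,h/2)}\le C_0\Big(e^{64\tau}\|u\|_{B_{1/2}\times(-h,h)}+e^{-\tau/8}\|u\|_{B_4\times(-h,h)}\Big).
$$

*Proof.* Put $\phi=|x|^{-2}$ and $k=16|x|^{-4}$. For small $\varepsilon_0$, on $\{1/8\le|x|\le4\}$ we have

$$
4\nabla^2\phi+kg\ge0,\qquad4\nabla^2\phi(\nabla\phi,\nabla\phi)-k|\nabla\phi|^2\ge c>0.
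$$

Fix a smooth $\gamma\ge0$ with $\gamma(s)=0$ for $|s|\le1/2$ and $\gamma(s)=64$ for $|s|\ge3/4$. Let $\Theta=\tau(\phi-\gamma(t/h))$. Then $e^\Theta(\Delta\pm\partial_t)e^{-\Theta}=S+A$, where

$$
S=\Delta+|\nabla\Theta|^2\mp\Theta_t,\qquad A=\pm\partial_t-2\nabla\Theta\cdot\nabla-\Delta\Theta
$$

are symmetric and antisymmetric. For scalar $y$ compactly supported in $\{1/8\le|x|<4,\ |t|<h\}$,

$$
\begin{aligned}
2\operatorname{Re}\langle Sy,Ay\rangle&=\iint4\nabla^2\Theta(\nabla y,\nabla\bar y)+\big(4\nabla^2\Theta(\nabla\Theta,\nabla\Theta)-\Delta^2\Theta+\Theta_{tt}\big)|y|^2,\\
\operatorname{Re}\langle Sy,ky\rangle&=\iint-k|\nabla y|^2+\big(k|\nabla\Theta|^2\mp k\Theta_t+\tfrac12\Delta k\big)|y|^2.
\end{aligned}
$$

Subtract $\tau$ times the second identity from the first, and use $\|Sy\|^2+\tau\operatorname{Re}\langle Sy,ky\rangle\ge-C\tau^2\|y\|^2$. For large $C_0$ this gives

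$$
\|(S+A)y\|^2\ge\big(c\tau^3-C\tau^2/h-C\tau/h^2\big)\|y\|^2\ge\tfrac c2\tau^3\|y\|^2.
$$

Apply this to the components of $e^\Theta\chi u$, where $\chi$ is a cutoff in $(x,t/h)$ equal to $1$ on $\{1/4\le|x|\le3,\ |t|\le3h/4\}$. The term $h^{-1}|u|$ is absorbed. The commutators with $\chi$ are supported where $|x|\le1/4$ and $\Theta\le64\tau$, or where $\Theta\le\tau/9$. By Caccioppoli's inequality, their unweighted norms on these two parts are at most $C/h$ times the two norms on the right of the statement. Finally, $\Theta\ge\tau/4$ for $|x|\le2$ and $|t|\le h/2$. ∎

**Corollary 3.2.** *Let $I$ be an open interval. Let $u\in H^{2,1}_{\rm loc}$ satisfy $|J\partial_tu+\Delta u|\le C|u|$ on the product of a connected manifold with $I$. Suppose $u$ vanishes on $O\times I$ for a nonempty open set $O$, or has zero Cauchy data on $\Gamma\times I$. Then $u=0$.*

*Proof.* Extension by zero across $\Gamma$ reduces the second case to the first. Use Lemma 3.1 in rescaled normal coordinates and let $\tau\to\infty$. If $u=0$ on $B(x,r/2)\times I$, then $u=0$ on $B(x,2r)\times I$, for all $r$ below a locally uniform bound. Connectedness gives the claim. ∎

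This includes time-independent $u$ with $|\Delta u|\le C|u|$.

### 3.2. Time-periodic linearization

At a stationary state $(\mu,\Phi)$, the linearization of (2.2) is $-J\partial_ty+Hy=0$, where $H=-\Delta+Q$ and

$$
Q=\big(q(x,\Phi^2)-\mu\big)I+\Phi^2\partial_\rho q(x,\Phi^2)\begin{pmatrix}1&1\\1&1\end{pmatrix}.\tag{3.1}
$$

Consider two games with costs in $\mathcal A$ that share the door $\Gamma$.

**Definition 3.3.** A stationary state $(\mu,\Phi_1)$ of game 1 is *reproduced* by game 2 if there are $\ell,\delta>0$ with the following property. Let $u$ be a solution of (2.2) for game 1 that has a period $P<\ell$ and is uniformly $\delta$-close to $(\Phi_1,\Phi_1)$. Then $u$ has the same Cauchy data on $\Gamma\times[0,\ell]$ as some solution of (2.2) for game 2 on $M_2\times[0,\ell]$.

**Proposition 3.4.** *If $(\mu,\Phi_1)$ is reproduced, then game 2 has a stationary state $(\mu,\Phi_2)$ with $\Phi_2=\Phi_1$ on $\Gamma$, and the following holds for $\omega>2\pi/\ell$. Every smooth solution of $(H_1-i\omega J)Y_1=0$ with $\partial_\nu Y_1\in C_c^\infty(\Gamma)$ has the same Cauchy data on $\Gamma$ as a solution of $(H_2-i\omega J)Y_2=0$ with $\partial_\nu Y_2=0$ outside $\Gamma$.*

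*Proof.* Let $P=2\pi/\omega$ and $y_1=\operatorname{Re}(e^{i\omega t}Y_1)$.

*Step I. A curve of solutions of game 1.* On $P$-periodic functions, consider

$$
y\mapsto(-J\partial_ty+H_1y,\ \partial_\nu y),\qquad C^{2+\alpha,1+\alpha/2}\to C^{\alpha,\alpha/2}\times C^{1+\alpha,(1+\alpha)/2}.
$$

This is a compact perturbation of the isomorphism obtained by replacing $Q_1$ with $I$. Its range consists of the pairs $(F,k)$ such that $\iint F\cdot\theta+\int_0^P\!\int_{\partial M_1}k\cdot\theta=0$ for all periodic solutions of $J\partial_t\theta+H_1\theta=0$, $\partial_\nu\theta=0$.

By Corollary 3.2, no such $\theta\neq0$ vanishes on $\Gamma\times\mathbb R$. So there is a finite-dimensional space $E\subset C_c^\infty(\Gamma\times\mathbb R/P\mathbb Z;\mathbb R^2)$ such that the range and $\{0\}\times E$ span the target. We may assume $\partial_\nu y_1\in E$.

The map that sends $(u,k)$, with $k\in E$, to the left side of (2.2) and $\partial_\nu u-k$ is then a submersion at $((\Phi_1,\Phi_1),0)$. The kernel of its derivative is finite-dimensional and contains $(y_1,\partial_\nu y_1)$. The implicit function theorem gives $P$-periodic solutions

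$$
u^\varepsilon=(\Phi_1,\Phi_1)+\varepsilon y_1+o(\varepsilon),\qquad\partial_\nu u^\varepsilon\in E.
$$

They are smooth by parabolic regularity.

*Step II. The corresponding solutions of game 2.* Let $\tilde u^\varepsilon$ be given by Definition 3.3. The difference $\tilde u^\varepsilon(\cdot,t+P)-\tilde u^\varepsilon(\cdot,t)$ has zero Cauchy data for $0<t<\ell-P$. It vanishes by Corollary 3.2, so $\tilde u^\varepsilon$ extends periodically.

For $\varepsilon=0$ this applies to every shift, so $\tilde u^0$ is independent of time. Its two components solve the same linear equation with the same Cauchy data. Hence $\tilde u^0=(\Phi_2,\Phi_2)$.

By Lemma 2.3, the family $\tilde u^\varepsilon$ is precompact in $C^{2,1}$ and its limit points are positive. By Corollary 3.2, it converges to $\tilde u^0$.

*Step III. Differentiation.* Put $d_\varepsilon=\|\tilde u^\varepsilon-\tilde u^0\|_\infty+|\varepsilon|$. The functions $(\tilde u^\varepsilon-\tilde u^0)/d_\varepsilon$ solve linear systems whose potentials are bounded in $C^{\alpha,\alpha/2}$ and tend to $Q_2$. Their Neumann data are bounded in $E$. They are therefore precompact in $C^{2,1}$, and their limit points solve $-J\partial_ty+H_2y=0$.

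If $\varepsilon/d_\varepsilon\to0$ along a sequence, some limit point has sup norm one and zero Cauchy data. This contradicts Corollary 3.2. Hence $(\tilde u^\varepsilon-\tilde u^0)/\varepsilon$ has a limit point $y_2$, which has the Cauchy data of $y_1$. Take $Y_2$ to be twice the Fourier coefficient of $y_2$ at $e^{i\omega t}$. ∎

## 4. Sharp unique continuation for the forward–backward operator

### 4.1. The decay rate of the resolvent

Let $N$ be a compact connected Riemannian manifold with smooth, possibly empty, boundary. Let $Q\in L^\infty(N;\mathbb C^{2\times2})$, and let $\mathcal L=J(-\Delta+Q)$ with the Neumann condition. This is a bounded perturbation of a self-adjoint operator. So $\|e^{is\mathcal L}\|\le e^{C|s|}$, and $R(\lambda)=(\mathcal L-\lambda)^{-1}$ has norm at most $2/|\operatorname{Im}\lambda|$ when $|\operatorname{Im}\lambda|$ is large.

For $f\in L^2(N;\mathbb C^2)$ and $z\in\mathbb C\setminus\mathbb R$, put $u_h(\cdot,z)=R(z/h^2)f$. Then

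$$
h^2\Delta u_h+zJu_h=h^2Qu_h-h^2Jf,\qquad\partial_{\bar z}u_h=0.\tag{4.1}
$$

Define

$$
w_f(x,z)=\inf_O\ \limsup_{h\to0}\ h\log\|u_h\|_{L^2(O)}\in[-\infty,0],
$$

where $O$ runs over the relatively compact neighbourhoods of $(x,z)$ in $N\times(\mathbb C\setminus\mathbb R)$. This function is upper semicontinuous, and

$$
w_f(x,t^2z)=t\,w_f(x,z)\qquad(t>0).\tag{4.2}
$$

If $w_f<c$ on a compact set $S\times Z$, then $\|u_h(\cdot,z)\|_S\le e^{c/h}$ for all $z\in Z$ and small $h$. This follows from a finite covering and the mean value inequality in $z$.

Call $B(p,R)$ *regular* if $\exp_p$ embeds a slightly larger ball into the interior of $N$.

**Theorem 4.1.** *Let $B(p,R)$ be regular. Then $f=0$ in $B(p,R)$ if and only if $w_f(p,\pm i)\le-R/\sqrt2$ for both signs.*

The proof rests on the following lemma, in which the dot product is complex bilinear.

**Lemma 4.2.** *Suppose $f=0$ near an interior point $x_0$. Let $W(x,z)$ be real and smooth, and let $w_f-W$ have a finite local maximum at $(x_0,z_0)$. Then there are $\varsigma\in\{1,-1\}$ and $\zeta\in T_{x_0}N\otimes\mathbb C$ such that, at this point,*

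$$
\operatorname{Re}\zeta=\nabla_xW,\qquad\zeta\cdot\zeta+\varsigma z_0=0,\qquad\nabla_x^2W(\zeta,\bar\zeta)\ge0,\tag{4.3}
$$

$$
\big|4\zeta\cdot\nabla_x\partial_zW+\varsigma\big|^2\le16\,\nabla_x^2W(\zeta,\bar\zeta)\,\partial_z\partial_{\bar z}W.\tag{4.4}
$$

*Proof.* Use normal coordinates at $x_0$, and write $X=(x,z)$ and $X_0=(x_0,z_0)$. After adding a constant and $|X-X_0|^4$ to $W$, the maximum is strict and equal to zero. Let $\chi$ be a cutoff of small support equal to $1$ near $X_0$.

By the definition of $w_f$, there is a sequence $h\to0$ along which $\|\chi e^{-W/h}u_h\|\ge e^{-o(1)/h}$. On compact subsets of a punctured neighbourhood of $X_0$, the function $e^{-W/h}u_h$ is exponentially small in $L^2$. So is $e^{-W/h}\nabla_xu_h$, by interior elliptic estimates.

Along a subsequence, one component of $\chi e^{-W/h}u_h$ carries at least half of the norm. Let $\varsigma$ be the corresponding entry of $J$, and let $y_h$ be this component, normalized in $L^2$. By (4.1), $\mathsf Py_h$ and $\mathsf Dy_h$ are $O(h^2)$ in $L^2$, where

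$$
\mathsf P=e^{-W/h}(h^2\Delta+\varsigma z)e^{W/h},\qquad\mathsf D=h\partial_{\bar z}+\partial_{\bar z}W.
$$

Integration by parts gives $\|h\nabla_{x,z}y_h\|\le C$. So a subsequence has a semiclassical defect measure $\mathfrak m$ on $T^*\mathbb R^{n+2}$ of total mass one [Zw, Chapter 5]. It is supported over $X_0$ and in the zero set of the symbol $\zeta\cdot\zeta+\varsigma z$ of $\mathsf P$, where $\zeta=\nabla_xW+i\xi$.

Let $\mathsf B=\mathsf P+\beta\mathsf D$ with $\beta\in\mathbb C$, and let $\mathsf A$ be the quantization of a symbol $\chi_1\in C_c^\infty$. Then $\mathsf B\mathsf Ay_h=O(h)$, and so

$$
\langle[\mathsf B^*,\mathsf B]\mathsf Ay_h,\mathsf Ay_h\rangle\le\|\mathsf B\mathsf Ay_h\|^2=O(h^2).
$$

Divide by $h$ and pass to the limit. Since $\chi_1$ is arbitrary, the principal symbol of $h^{-1}[\mathsf B^*,\mathsf B]$ is nonpositive on $\operatorname{supp}\mathfrak m$.

The first derivatives of $g$ vanish at $x_0$, so we may compute this symbol with $\mathsf P=\sum_kZ_k^2+\varsigma z$ and $Z_k=h\partial_k+W_k$. We have

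$$
[Z_j^*,Z_k]=-2hW_{jk},\quad[\mathsf D^*,Z_k]=-2hW_{kz},\quad[\mathsf D^*,z]=-h,\quad[\mathsf D^*,\mathsf D]=-2hW_{z\bar z}.
$$

Hence, at any point of $\operatorname{supp}\mathfrak m$ and for all $\beta\in\mathbb C$,

$$
8\nabla_x^2W(\zeta,\bar\zeta)+2\operatorname{Re}\big(\bar\beta\,(4\zeta\cdot\nabla_xW_z+\varsigma)\big)+2|\beta|^2W_{z\bar z}\ge0.
$$

This gives (4.3) and (4.4). ∎

### 4.2. Proof of Theorem 4.1

Write $w=w_f$ and $r(x)=\operatorname{dist}(p,x)$.

*Step I. Vanishing implies decay.* Suppose $f=0$ in $B(p,R)$. Let $0<s<1/\sqrt2$ and $\phi=s(R-r)_+$. Let $u$ be a component of $u_h$, with sign $\varsigma$, and put $y=e^{\phi/h}u$. Then

$$
\big\langle(-h^2\Delta-\varsigma z)u,e^{2\phi/h}u\big\rangle=\int|h\nabla y|^2-|\nabla\phi|^2|y|^2+2i\operatorname{Im}(\bar y\,h\nabla y\cdot\nabla\phi)-\varsigma z|y|^2.
$$

If $\|h\nabla y\|\ge\|y\|/\sqrt2$, the real part is at least $(\frac12-s^2-|\operatorname{Re}z|)\|y\|^2$. Otherwise the imaginary part has modulus at least $(|\operatorname{Im}z|-\sqrt2s)\|y\|^2$. So the modulus is at least $c\|y\|^2$ for $z$ near $\pm i$.

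Since $e^{\phi/h}f=f$, equation (4.1) gives $\|e^{\phi/h}u_h\|\le Ch^2\|f\|$ for small $h$. Thus $w(p,\pm i)\le-sR$. Let $s\to1/\sqrt2$.

For the converse, assume $w(p,\pm i)\le-R/\sqrt2$. Then $u_h(\cdot,i)$ is exponentially small near $p$. Testing $f=(\mathcal L-i/h^2)u_h$ against smooth functions shows that $f=0$ near $p$. Suppose, for a contradiction, that $R_1=\operatorname{dist}(p,\operatorname{supp}f)<R$. Put $d(x)=R_1-r(x)$, and let $\mathbb D_\delta$ be the union of the closed discs of radius $\delta\le1/4$ about $\pm i$.

*Step II. The slope at the support exceeds $1/\sqrt2$.* Fix $R_2\in(R_1,R)$. Choose $\varepsilon\in(0,R_1)$ and $\delta$ such that $w\le-R_2/\sqrt2$ on $\overline B(p,\varepsilon)\times\mathbb D_\delta$. Set

$$
s(r)=\tfrac1{\sqrt2}+\eta e^{-Ar},\qquad W(x)=-\int_{r(x)}^{R_1}s(r')\,dr',
$$

where $A>0$, and $\eta\in(0,1)$ is so small that $W\ge-R_2/\sqrt2$.

Let $\varepsilon\le r\le R_1$ and $z\in\mathbb D_\delta$, and let $\zeta$ satisfy the two equations in (4.3). Write $\zeta=(s+i\xi_r)\nabla r+i\xi'$ with $\xi'\perp\nabla r$. Then

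$$
|\xi'|^2=s^2-\frac{(\operatorname{Im}z)^2}{4s^2}+\varsigma\operatorname{Re}z\le C(\eta e^{-Ar}+\delta),
$$

$$
\nabla^2W(\zeta,\bar\zeta)=s'(s^2+\xi_r^2)+s\nabla^2r(\xi',\xi')\le-\tfrac12A\eta e^{-Ar}+C_\varepsilon(\eta e^{-Ar}+\delta).
$$

Take $A=4C_\varepsilon$, and decrease $\delta$ below $\eta e^{-AR_1}$. The last expression is then negative.

Suppose $w>W$ at some $(x_*,z_*)$ with $r(x_*)\le R_1$ and $z_*\in\operatorname{int}\mathbb D_\delta$. For large $\Lambda$, the function $w-W-\Lambda|z-z_*|^2$ attains its positive maximum over $\overline B(p,R_1)\times\mathbb D_\delta$ at a point with $\varepsilon<r<R_1$ and $z\in\operatorname{int}\mathbb D_\delta$. This contradicts (4.3).

Put $s_0=s(R_1)>1/\sqrt2$. After decreasing $\delta$ again, we have

$$
w(x,z)\le-s_0d(x),\qquad|\operatorname{Re}\sqrt{\pm z}|<s_0\qquad(x\in B(p,R_1),\ z\in\mathbb D_\delta).\tag{4.5}
$$

*Step III. The slope is infinite.* Define

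$$
F(t,z)=\max_{d(x)=t}w(x,z),\qquad\sigma(z)=\liminf_{t\downarrow0,\ z'\to z}\frac{-F(t,z')}t.
$$

The function $F$ is upper semicontinuous and $\sigma$ is lower semicontinuous. By (4.5), $\sigma\ge s_0$ in $\operatorname{int}\mathbb D_\delta$. By (4.2), $\sigma(t^2z)=t\sigma(z)$. We claim that $\sigma=+\infty$ in $\operatorname{int}\mathbb D_\delta$.

Suppose $\sigma(z_*)<\infty$ at a point of this set. For large $\Lambda$, the function $\sigma+\Lambda|z-z_*|^2$ has a local minimum at some $z_1\in\operatorname{int}\mathbb D_\delta$. So there is a smooth $\tilde\sigma\le\sigma$ near $z_1$ with equality only at $z_1$. Differentiating $\tilde\sigma(t^2z_1)\le t\sigma(z_1)$ at $t=1$ gives

$$
\sigma(z_1)=4\operatorname{Re}\big(z_1\partial_z\tilde\sigma(z_1)\big).\tag{4.6}
$$

On a small compact neighbourhood of $(1,z_1)$, consider

$$
G_\epsilon(t,z)=\epsilon^{-1}F(\epsilon t,z)+t\tilde\sigma(z)-(t-1)^4.
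$$

The upper limit of $G_\epsilon(t',z')$ as $\epsilon\to0$ and $(t',z')\to(t,z)$ is $t(\tilde\sigma-\sigma)(z)-(t-1)^4$. This has a strict maximum, equal to zero, at $(1,z_1)$. Choose a sequence $\epsilon\to0$ that realizes the upper limit at this point. Along it, maximum points $(t_\epsilon,z_\epsilon)$ of $G_\epsilon$ tend to $(1,z_1)$, and the maxima are finite.

Choose $x_\epsilon$ with $d(x_\epsilon)=\epsilon t_\epsilon$ at which $F(\epsilon t_\epsilon,z_\epsilon)$ is attained. Then $w-W_\epsilon$ has a finite local maximum at $(x_\epsilon,z_\epsilon)$, where

$$
W_\epsilon(x,z)=-d(x)\tilde\sigma(z)+\epsilon\big(d(x)/\epsilon-1\big)^4.
$$

At that point,

$$
\nabla_xW_\epsilon=(-\tilde\sigma+o(1))\nabla d,\quad\nabla_x\partial_zW_\epsilon=-\partial_z\tilde\sigma\,\nabla d,\quad\nabla_x^2W_\epsilon=o(1/\epsilon),\quad\partial_z\partial_{\bar z}W_\epsilon=O(\epsilon).
$$

The vectors $\zeta_\epsilon$ given by Lemma 4.2 are bounded by (4.3), so the right side of (4.4) tends to zero. Write $\zeta_\epsilon=\kappa_\epsilon\nabla d+i\xi'_\epsilon$ with real $\xi'_\epsilon\perp\nabla d$. Along a subsequence $\varsigma$ is fixed, $\kappa_\epsilon\to\kappa$ and $|\xi_\epsilon'|\to k$. In the limit,

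$$
\operatorname{Re}\kappa=-\sigma(z_1),\qquad\kappa^2-k^2+\varsigma z_1=0,\qquad4\kappa\,\partial_z\tilde\sigma(z_1)=\varsigma.
$$

Substituting into (4.6),

$$
\sigma(z_1)=\operatorname{Re}\frac{\varsigma z_1}\kappa=\operatorname{Re}\Big(\frac{k^2}\kappa-\kappa\Big)=\sigma(z_1)\Big(1-\frac{k^2}{|\kappa|^2}\Big).
$$

Hence $k=0$ and $\sigma(z_1)=|\operatorname{Re}\sqrt{-\varsigma z_1}|<s_0$, a contradiction. The claim follows. By compactness,

$$
w(x,z)/d(x)\to-\infty\quad\text{as }d(x)\downarrow0,\text{ uniformly for }z\in\mathbb D_{\delta/2}.\tag{4.7}
$$

*Step IV. Crossing the sphere.* Let $x_1\in\partial B(p,R_1)$. Let $x_2$ lie on the radius from $p$ to $x_1$, at a small distance $r_0$ from $x_1$. Replace $g$ by $g/r_0^2$ and $\mathcal L$ by $r_0^2\mathcal L$. This replaces $w$ by $w/r_0$.

For small $r_0$, the metric in normal coordinates at $x_2$ satisfies the hypothesis of Lemma 3.1. By (4.7), for any prescribed $A_1$ we can also arrange that $w<-A_1$ on $\overline B_{1/2}\times\mathbb D_{\delta/2}$.

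We choose $A_1$ as follows. Put $c_1=\max(C_0,32)$ and $c_2=64c_1+3$. Fix $S$ such that $|s|+(1-s^2)/2\le-c_2-|s|$ for $|s|\ge S$. For small $h$, the function $z\mapsto h\log\|u_h(\cdot,z)\|_{B_{1/2}}$ is subharmonic and nonpositive on the two rectangles

$$
\{|\operatorname{Re}z|\le S+1,\ \ 1/2\le|\operatorname{Im}z|\le2\}.
$$

It is at most $-A_1$ on $\mathbb D_{\delta/2}$. By the two-constants theorem, it is at most $-\theta A_1$ at $z=s\pm i$ for $|s|\le S$, where $\theta=\theta(S,\delta)>0$. Take $A_1=(c_2+2)/\theta$ and fix $r_0$.

With $\beta=h^{-3}$ and $|t|\le h$, set

$$
V(t)=\sqrt{\frac\beta{2\pi}}\int_{\mathbb R}e^{-\beta(s+it)^2/2}e^{is\mathcal L}f\,ds=\frac1{2\pi i}\sum_\pm\pm\int_{\operatorname{Im}\lambda=\pm h^{-2}}e^{t\lambda-\lambda^2/(2\beta)}R(\lambda)f\,d\lambda.
$$

The two expressions agree because the resolvent is the Laplace transform of the group. The first shows that $\partial_tV=\mathcal LV$, that $\|V(t)\|+\|\partial_tV(t)\|\le Ce^{1/h}$, and that $V(0)\to f$ as $h\to0$.

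In the second, at $\lambda=(s\pm i)/h^2$, the exponential has modulus at most

$$
\exp\big((|s|+(1-s^2)/2)/h\big)\le e^{1/h}.
$$

Splitting the integral at $|s|=S$ gives $\|V(t)\|_{B_{1/2}}\le Ce^{-c_2/h}$.

Lemma 3.1 with $\tau=c_1/h$ now gives $\|V\|_{B_2\times(-h/2,h/2)}\le Ce^{-3/h}$. By the trace inequality in time,

$$
\|V(0)\|_{B_2}^2\le C\big(h^{-1}e^{-6/h}+e^{-3/h}e^{1/h}\big)\to0.
$$

So $f=0$ in $B_2$, which is a neighbourhood of $x_1$. Since $x_1$ was arbitrary, this contradicts the definition of $R_1$. ∎

## 5. Simultaneous recovery for the linearized system

**Theorem 5.1.** *For $j=1,2$, let $N_j$ and $\mathcal L_j=J(-\Delta_{g_j}+Q_j)$ be as in Section 4, with $Q_j$ bounded and Hermitian. Let $\mathcal U$ be a nonempty open subset of both interiors, on which $g_1=g_2$. Suppose that*

$$
R_1(i\omega)F=R_2(i\omega)F\quad\text{in }\mathcal U
$$

*for all $F\in L^2(\mathcal U;\mathbb C^2)$ and all large $\omega$. Then there is an isometry $\iota:N_1\to N_2$, equal to the identity on $\mathcal U$, with $Q_1=Q_2\circ\iota$.*

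*Proof. Step I. An intertwining operator.* The resolvents are meromorphic. So the hypothesis holds for all $\lambda$ outside a discrete set $\Sigma$, which we take symmetric under conjugation. After subtracting the same real multiple of $J$ from both potentials, we may assume $0\notin\Sigma$.

Then $H_j=-\Delta+Q_j$ is an isomorphism from $H^1$ to its dual. Let $[f,f']=\langle H_jf,f'\rangle$. Since $J\mathcal L_j$ is self-adjoint, for $f\in H^1$ and $F\in L^2(\mathcal U)$ we have

$$
\langle Jf,R_j(\bar\lambda)F\rangle=\langle JR_j(\lambda)f,F\rangle,\qquad[f,R_j(\bar\lambda)F]=\langle J(f+\lambda R_j(\lambda)f),F\rangle.\tag{5.1}
$$

Let $\mathcal D_j$ be the span of the functions $R_j(\lambda)F$ with $\lambda\notin\Sigma$ and $F\in L^2(\mathcal U)$. We claim that it is dense in $H^1(N_j)$.

If $[f,\mathcal D_j]=0$, then (5.1) shows that $R_j(\lambda)f=0$ in $\mathcal U$ for all $\lambda$. Whenever these functions all vanish on a neighbourhood of $p$, Theorem 4.1 gives $f=0$ in every regular ball about $p$. Corollary 3.2 then shows that they all vanish in that ball. By connectedness $f=0$, which proves the claim.

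By (5.1) and the resolvent identity, the values of $[\cdot,\cdot]$ and $\langle J\cdot,\cdot\rangle$ on the generators of $\mathcal D_j$ do not depend on $j$. By density and nondegeneracy, the formula

$$
\mathcal TR_1(\lambda)F=R_2(\lambda)F
$$

defines a linear bijection $\mathcal D_1\to\mathcal D_2$ that preserves both forms.

The form $[\cdot,\cdot]$ has finite negative index, and this index is attained in the dense subspace $\mathcal D_j$. It is therefore the same for $j=1,2$. Let $E_1\subset\mathcal D_1$ be a negative subspace of this dimension, and let $E_2=\mathcal TE_1$.

On the $[\cdot,\cdot]$-orthogonal complement of $E_j$, the form is nonnegative and nondegenerate. It is coercive there, because it differs from the $H^1$ inner product by a compact form. Reversing its sign on $E_j$ thus gives an equivalent inner product on $H^1(N_j)$, which $\mathcal T$ preserves. So $\mathcal T$ extends to an isomorphism of the $H^1$ spaces.

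Since $\mathcal T=J(\mathcal T^{-1})^*J$, it also extends to their duals. By interpolation it is an isomorphism of the $L^2$ spaces. It preserves $\langle J\cdot,\cdot\rangle$ and satisfies

$$
\mathcal TR_1(\lambda)=R_2(\lambda)\mathcal T,\qquad\mathcal Tf=f\ \text{ in }\mathcal U.
$$

*Step II. Local continuation.* Call an isometry $\iota:O_1\to O_2$ between open subsets of the interiors a *matching* if $(\mathcal Tf)\circ\iota=f$ on $O_1$ for all $f$. The identity of $\mathcal U$ is a matching.

For a matching and $p\in O_1$, we have $w_f(p,\cdot)=w_{\mathcal Tf}(\iota p,\cdot)$. Suppose $B(p,r)$ and $B(\iota p,r)$ are regular. By Theorem 4.1, $f$ vanishes in the first ball exactly when $\mathcal Tf$ vanishes in the second. Taking orthogonal complements for $\langle J\cdot,\cdot\rangle$, we get

$$
\mathcal T\,1_{B(p,r)}=1_{B(\iota p,r)}\,\mathcal T.\tag{5.2}
$$

We now localize as in the boundary control method. Take any $R$ such that all balls of radius $2R$ centred within distance $R$ of $p$ or $\iota p$ are regular. On $B(p,R)$ put $\Psi=\exp_{\iota p}\circ\,d\iota\circ\exp_p^{-1}$. This map equals $\iota$ near $p$.

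Let $x=\exp_p(t\theta)$ with $|\theta|=1$ and $0<t<R$. Choose $s\in(0,t)$ so small that $p'=\exp_p(s\theta)$ satisfies $\Psi p'=\iota p'$. The open sets

$$
B(p',t-s+\delta)\setminus\overline B(p,t-\delta)
$$

contain $x$ and shrink to it as $\delta\to0$, since a minimizing path has no corner. The corresponding sets in $N_2$ shrink to $\Psi x$. By (5.2), $f$ vanishes near $x$ exactly when $\mathcal Tf$ vanishes near $\Psi x$.

The bounded operator $f\mapsto(\mathcal Tf)\circ\Psi$ therefore commutes with the indicator functions of small balls in $B(p,R)$. So it is multiplication by a bounded matrix function $A$. Since $\mathcal T$ is onto, $A$ is invertible almost everywhere.

For $f\in C_c^\infty(B(p,R))$, the function $\mathcal Tf$ lies in the domain of $\mathcal L_2$. Hence $A\in H^2_{\rm loc}$. Pulling back by $\Psi$,

$$
J(-\Delta_{g_2}+Q_2)(Af)=AJ(-\Delta_{g_1}+Q_1)f.
$$

The second order terms give $g_2^{kl}JA=g_1^{kl}AJ$. Thus $g_1^{kl}=c\,g_2^{kl}$ with $c>0$, and $JAJ=cA$. Applying the last identity twice gives $c=1$. The first order terms then give $\nabla A=0$, so $A=I$. The remaining terms give $Q_1=Q_2$. Thus $\Psi$ is a matching on all of $B(p,R)$, and it identifies the potentials.

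*Step III. Global continuation.* Since $\mathcal T$ is bijective, two matchings agree wherever both are defined, and so do their inverses. Their union is a maximal matching $\iota:O_1\to O_2$. Step II gives:

$(*)$ If $p_k\in O_1$, $p_k\to x$, $\iota p_k\to y$, and $x,y$ are interior points, then $x\in O_1$ and $y=\iota x$.

Suppose instead that $x$ is interior and $y\in\partial N_2$. Choose $r$ with $\overline B(x,2r)$ in the interior. Let $G$ be the interior part of a half-ball about $y$, so small that any two of its points are joined in $G$ by a path of length less than $r$. Fix $k$ with $\iota p_k\in G$ and $p_k\in B(x,r)$.

Along such a path from $\iota p_k$, the preimage stays in $\overline B(x,2r)$ as long as the path stays in $O_2$. By $(*)$, the path never leaves $O_2$. So $G\subset O_2$ and $\iota^{-1}G\subset\overline B(x,2r)$.

Let $\gamma$ be the inward normal geodesic from $y$. The unit speed geodesic $\tilde\gamma=\iota^{-1}\gamma$ extends to $t=0$ in the interior of $N_1$. Choose $f\in C_c^\infty(\operatorname{int}N_1)$ with $(f\circ\tilde\gamma)'(0)\ne0$. On $G$, the function $\mathcal Tf=f\circ\iota^{-1}$ has bounded covariant derivatives of every order. So it is smooth up to the boundary near $y$, and $\partial_\nu\mathcal Tf(y)\neq0$. This is impossible, since $\mathcal Tf$ lies in the Neumann domain.

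Hence $O_1$ is closed in $\operatorname{int}N_1$ and equals it. By symmetry $O_2=\operatorname{int}N_2$. The isometry $\iota$ preserves distance to the boundary and normal geodesics, so it extends smoothly to the boundary. ∎

## 6. Simultaneous recovery results for MFG systems

### 6.1. Uniqueness from Cauchy data on one patch

**Theorem 6.1.** *Let the games $(M_j,g_j,K_j)$, $j=1,2$, share the door $\Gamma$, and let $K_j\in\mathcal A$. Suppose that for some $T>0$,*

$$
\mathcal C_T(M_1,g_1,K_1)\subset\mathcal C_T(M_2,g_2,K_2).
$$

*Then there is an isometry $\iota:M_1\to M_2$, equal to the identity on $\mathcal O$, such that*

$$
K_1(x,\rho)=K_2(\iota x,\rho)\qquad\text{for all }x\in M_1,\ \rho>0.
$$

We first treat a single stationary state.

**Proposition 6.2.** *Let two games with costs in $\mathcal A$ share the door $\Gamma$, and let $(\mu,\Phi_1)$ be reproduced by game 2. Then there is an isometry $\iota:M_1\to M_2$, equal to the identity on $\mathcal O$, with $K_1(x,\Phi_1(x)^2)=K_2(\iota x,\Phi_1(x)^2)$ for all $x$.*

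*Proof. Step I. Passage to interior data.* Fix a small nonzero $\vartheta\in C_c^\infty(\Gamma)$ with $\vartheta\ge0$. In boundary normal coordinates $(x',s)$, with $s\ge0$ in $M_j$, set

$$
N_j=M_j\cup\{-\vartheta(x')\le s\le0\},\qquad\mathcal U=\{-\vartheta(x')<s<0\}.\tag{6.1}
$$

Extend the two metrics smoothly in the same way. Let $\Phi_2$ be given by Proposition 3.4, and extend the potentials (3.1) by zero.

Let $F\in L^2(\mathcal U)$, let $\omega$ be large, and put $Y=R_1(i\omega)F\in H^2(N_1)$. In $M_1$ we have $(H_1-i\omega J)Y=0$, with Neumann data in $H^{1/2}$ supported in $\operatorname{supp}\vartheta$.

For large $\omega$, the Neumann problems for $H_j-i\omega J$ on $M_j$ are well posed. By Proposition 3.4 and approximation, the solution $Y_2\in H^2(M_2)$ with the same Neumann data equals $Y$ on $\Gamma$. Gluing $Y_2$ to $Y|_{\mathcal U}$ gives $R_2(i\omega)F$. So Theorem 5.1 applies.

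*Step II. Identification of the cost.* The resulting isometry is the identity on $\mathcal U$, and hence on the connected set $\mathcal O\cup\overline{\mathcal U}$. In particular it maps $M_1$ onto $M_2$. Applying $Q_1=Q_2\circ\iota$ to the vector $(1,-1)$ gives

$$
q_1(x,\Phi_1(x)^2)=q_2(\iota x,\Phi_2(\iota x)^2).
$$

So $\Phi_1$ and $\Phi_2\circ\iota$ solve the same linear equation with the same Cauchy data on $\Gamma$. They coincide by Corollary 3.2. ∎

*Proof of Theorem 6.1.* Every stationary state of game 1 is reproduced, with $\ell=T$. The isometry in Proposition 6.2 is determined by its restriction to $\mathcal O$, so it does not depend on the state. By Lemma 2.2(1), for every $(x,\rho)$ some state has $\Phi_1(x)^2=\rho$. ∎

Once the game is known, Corollary 3.2 shows that each element of $\mathcal C_T$ determines its equilibrium, including the initial density and the terminal value.

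**Remark 6.3.** Time dependence is needed. Let $\phi$ be smooth and vanish on $\mathcal O$ and near $\partial M$. Put $\beta=e^{(n-2)\phi/2}$ and

$$
\tilde g=e^{2\phi}g,\qquad\tilde K(x,\rho)=e^{-2\phi}\big(K(x,\beta^2\rho)-2\Delta_g\beta/\beta\big).
$$

Then $U\mapsto U/\beta$ is a bijection between the time-independent solutions of (2.1) for the two games, and it preserves Cauchy data.

### 6.2. Uniqueness with prescribed initial and terminal data

Let $\Omega\subset\mathbb R^n$ be a bounded smooth domain and let $\Gamma\subset\partial\Omega$. Let $D_j\Subset\Omega$ be smooth open sets, possibly empty, such that $M_j=\overline\Omega\setminus D_j$ is connected. The metrics are Euclidean.

**Theorem 6.4.** *Let $K_1,K_2\in\mathcal A$, with $\partial_\rho K_1\ge0$ and $K_1(\cdot,\rho_*)=0$. Suppose that $\mathcal C_T^0(M_1,K_1)\subset\mathcal C_T^0(M_2,K_2)$ for some $T>0$.*

1. *Then $D_1=D_2$, and $K_1=K_2$ on $M_1\times(\rho_*-\delta,\rho_*+\delta)$ for some $\delta>0$.*
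2. *For each compact interval $I\subset(0,\infty)$ there is $T_I$, depending only on $I$, $\Gamma$ and game 1, such that $K_1=K_2$ on $M_1\times I$ if $T\ge T_I$.*

In particular, if both costs are real analytic in $\rho$, any horizon determines them everywhere. To prove the theorem, we steer game 1 through the door.

**Lemma 6.5.** *For $\ell>0$ and $A\ge1$ there is $\delta>0$ with the following property. Let $U^\pm$ solve (2.1) on $M_1\times\mathbb R$. Suppose that on $M_1\times[0,\ell]$ their components lie in $[1/A,A]$ and $|U^+-U^-|\le\delta$. Then some solution of (2.1) equals $U^-$ for $t\le0$ and $U^+$ for $t\ge\ell$.*

*Proof.* Let $N\subset\mathbb R^n$ be the enlargement (6.1) of $M_1$. Fix a ball $\mathcal W\Subset\mathcal U$, and a compact neighbourhood $N'$ of $M_1$ in $N$ that is disjoint from $\overline{\mathcal W}$.

*Step I. A linear control problem.* We use the Carleman estimate of Fursikov and Imanuvilov [FI, Chapter I]; see also [FGGP]. Put $\xi=1/(t(\ell-t))$. There is a positive function $\eta\in C^2(N)$ such that, for large $\tau$ and all smooth $\theta$ on $N\times[0,\ell]$ with $\partial_\nu\theta=0$,

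$$
\iint\tau^3\xi^3e^{-2\tau\xi\eta}|\theta|^2\le C\iint e^{-2\tau\xi\eta}|\Delta\theta\pm\partial_t\theta|^2+C\iint_{\mathcal W\times(0,\ell)}\tau^3\xi^3e^{-2\tau\xi\eta}|\theta|^2.
$$

Both signs are allowed because the weight is invariant under $t\mapsto\ell-t$. Apply this componentwise. For a real matrix potential with $|B|\le\Lambda$, it gives

$$
\|\theta\|_{N\times(\ell/3,2\ell/3)}\le C_\Lambda\Big(\|(J\partial_t-\Delta+B^{\mathsf T})\theta\|_{N\times(0,\ell)}+\|\theta\|_{\mathcal W\times(0,\ell)}\Big).
$$

No condition is imposed on $\theta$ at $t=0$ or $t=\ell$. Let $F$ be bounded and supported in $\ell/3\le t\le2\ell/3$. By duality there are $y$ and $k$, both supported in $0\le t\le\ell$, with

$$
-J\partial_ty-\Delta y+By=F+1_{\mathcal W}k\ \text{ in }N\times\mathbb R,\quad\partial_\nu y=0,\quad\|y\|_2+\|k\|_2\le C_\Lambda\|F\|_\infty.\tag{6.2}
$$

Local parabolic $L^p$ estimates bound a Hölder norm of every such $y$ on $N'\times\mathbb R$ by $C'_\Lambda\|F\|_\infty$.

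*Step II. A fixed point.* Write $\mathcal N(U)=q_1(x,\varphi\psi)U$. Let $U_0=(1-\chi)U^-+\chi U^+$, where the smooth function $\chi(t)$ increases from $0$ to $1$ on $[\ell/3,2\ell/3]$. The left side of (2.1) at $U_0$ is a smooth function $-F_0$, supported in this time interval, with $|F_0|\le C\delta$.

Extend $q_1$, $U_0$ and $F_0$ smoothly in $x$. Choose a cutoff $0\le\chi_0(x)\le1$, equal to $1$ near $M_1$ and supported in $N'$. We take its support so close to $M_1$ that there, for $0\le t\le\ell$, the components of $U_0$ lie in $[1/(2A),2A]$ and $|F_0|\le2C\delta$.

Let $\mathcal B$ be the closed ball of radius $1/(4A)$ in $C(N'\times[0,\ell];\mathbb R^2)$. For $y'\in\mathcal B$, put

$$
B=\chi_0\int_0^1D\mathcal N(U_0+sy')\,ds,\qquad F=\chi_0F_0.
$$

Then $|B|\le\Lambda(A)$. Assign to $y'$ the set of restrictions of all solutions of (6.2). These sets are nonempty and convex, and the correspondence has closed graph. For small $\delta$ they lie in a fixed compact subset of $\mathcal B$.

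Kakutani's theorem gives a fixed point $y$. Then $U_0+y$ is positive and satisfies (2.1) on a neighbourhood of $M_1$ in $N$. It is smooth on $M_1\times\mathbb R$ by parabolic regularity, and its normal derivative vanishes on $\partial M_1\setminus\Gamma$. ∎

*Proof of Theorem 6.4.* Let $(\mu_m,\Phi_m)$ be the states of Lemma 2.2(2) for game 1, and put $S_m=e^{\mu_mtJ}(\Phi_m,\Phi_m)$. For $m=\rho_*$ we have $\mu_m=0$ and $\Phi_m=\sqrt{\rho_*}$. We call $S_{\rho_*}$ the rest solution.

*Step I. An arbitrary horizon.* Put $\ell=T/3$. Let $m$ be close to $\rho_*$, and let $u$ be a periodic solution of (2.2), with $\mu=\mu_m$, uniformly close to $(\Phi_m,\Phi_m)$. Then $U=e^{\mu_mtJ}u$ is close to the rest solution on $[-\ell,2\ell]$. Lemma 6.5 joins the rest solution to $U$ on $[-\ell,0]$, and $U$ to the rest solution on $[\ell,2\ell]$.

After a time translation and the addition of a constant to $v$, the result satisfies (1.2). So game 2 has a solution with the same Cauchy data. Undoing these two symmetries shows that $(\mu_m,\Phi_m)$ is reproduced.

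The isometry of Proposition 6.2 is Euclidean and fixes an open set, so it is the identity. Hence $D_1=D_2$, and the costs agree at $(x,\Phi_m(x)^2)$ for all $m$ near $\rho_*$. Part (1) follows from Lemma 2.2(2) and the compactness of $M_1$.

*Step II. Long horizons.* We use the staircase argument of control theory; compare [CT]. Choose a compact interval $I'\subset(0,\infty)$ containing $\rho_*$ such that $\{\Phi_m(x)^2:m\in I'\}\supset I$ for every $x$.

By Lemma 6.5 and uniform continuity, $S_m$ can be joined to $S_{m'}$ in unit time whenever $m,m'\in I'$ are sufficiently close. Since $S_m(t+1)=e^{\mu_mJ}S_m(t)$, these connections can be chained using the symmetries of (2.1). So there is an integer $L$ such that, up to these symmetries, the rest solution can be joined to any $S_m$ with $m\in I'$ in time $L$, and conversely.

Let $u$ be periodic and close to $(\Phi_m,\Phi_m)$. Three further unit intervals let us pass from $S_m$ to $e^{\mu_mtJ}u$, follow it, and return to $S_m$. If $T\ge T_I=2L+3$, we spend the remaining time at rest. The resulting solution starts with $\rho=\rho_*$ and ends with $v$ constant. Subtracting that constant gives (1.2).

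Thus every state with $m\in I'$ is reproduced, and Proposition 6.2 gives part (2). ∎

## References

[BK] M. Belishev and Y. Kurylev, To the reconstruction of a Riemannian manifold via its spectral data (BC-method), *Comm. Partial Differential Equations* 17 (1992).

[C1] The anisotropic Calderón problem and its linearizations from local boundary measurements, arXiv:2612.32591.

[C2] Complex geometric optics and the local Calderón problem, arXiv:2612.48908.

[CT] J.-M. Coron and E. Trélat, Global steady-state controllability of one-dimensional semilinear heat equations, *SIAM J. Control Optim.* 43 (2004).

[DLZ1] M.-H. Ding, H. Liu and G.-H. Zheng, Determining internal topological structures and running cost of mean field games with partial boundary measurement, arXiv:2408.08911.

[DLZ2] M.-H. Ding, H. Liu and G.-H. Zheng, Determining a stationary mean field game system from full/partial boundary measurement, arXiv:2308.06688.

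[FGGP] E. Fernández-Cara, M. González-Burgos, S. Guerrero and J.-P. Puel, Null controllability of the heat equation with boundary Fourier conditions: the linear case, *ESAIM Control Optim. Calc. Var.* 12 (2006).

[FI] A. Fursikov and O. Imanuvilov, *Controllability of Evolution Equations*, Seoul National University, 1996.

[Gu] O. Guéant, Mean field games equations with quadratic Hamiltonian: a specific approach, *Math. Models Methods Appl. Sci.* 22 (2012).

[HMC] M. Huang, R. Malhamé and P. Caines, Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle, *Commun. Inf. Syst.* 6 (2006).

[Is] V. Isakov, On uniqueness in inverse problems for semilinear parabolic equations, *Arch. Rational Mech. Anal.* 124 (1993).

[JNS] D. Johansson, J. Nurminen and M. Salo, Inverse problems for semilinear elliptic PDE with a general nonlinearity $a(x,u)$, preprint, 2023.

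[KKL] A. Katchalov, Y. Kurylev and M. Lassas, *Inverse Boundary Spectral Problems*, Chapman & Hall/CRC, 2001.

[KOP] Y. Kurylev, L. Oksanen and G. Paternain, Inverse problems for the connection Laplacian, arXiv:1509.02645.

[LL] J.-M. Lasry and P.-L. Lions, Mean field games, *Jpn. J. Math.* 2 (2007).

[LiLo] H. Liu and C. W. K. Lo, Determining state space anomalies in mean field games, arXiv:2405.18954.

[LLZ1] H. Liu, C. W. K. Lo and S. Zhang, Decoding a mean field game by the Cauchy data around its unknown stationary states, arXiv:2405.18943.

[LLZ2] H. Liu, C. W. K. Lo and S. Zhang, *Inverse Problems for Mean Field Games*, arXiv:2503.14914.

[LMZ] H. Liu, C. Mou and S. Zhang, Inverse problems for mean field games, arXiv:2205.11350.

[LZ] H. Liu and S. Zhang, On an inverse boundary problem for mean field games, arXiv:2212.09110.

[OA] OpenAI, Smooth anisotropic uniqueness in the Calderón problem from one boundary patch, preprint, github.com/openai/math, 2026.

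[PS] A. Pushnitski and F. Štampach, The Borg–Marchenko uniqueness theorem for complex potentials, arXiv:2503.03248.

[Re] K. Ren, An excursion into inverse problems for nonlinear PDEs, arXiv:2612.44036.

[Ro] L. Robbiano, Théorème d'unicité adapté au contrôle des solutions des problèmes hyperboliques, *Comm. Partial Differential Equations* 16 (1991).

[Ta] D. Tataru, Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem, *Comm. Partial Differential Equations* 20 (1995).

[Zw] M. Zworski, *Semiclassical Analysis*, American Mathematical Society, 2012.
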